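\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\As}{A_{\mathrm{s}}}
\newcommand{\Bs}{B_{\mathrm{s}}}
\newcommand{\Am}{A_{\mathrm{m}}}
\newcommand{\Bm}{B_{\mathrm{m}}}
\newcommand{\xm}{x_{\mathrm{m}}}

\begin{document}

\title{A Short Proof of the Existence Theorem for\\
Convergent Model Reference Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In model reference adaptive control (MRAC), feedback gains are tuned online so that an unknown system behaves like a prescribed model. Consider a noise-free, discrete-time linear system with measured state, and a controllable reference model. Wang, Baldi and van Waarde showed that three properties are equivalent: some adaptive law makes the matching error tend to zero, the system can generate data that are informative for model reference control, and the matching equations are solvable. Their proof combines the fundamental lemma, a theorem on online experiment design and a Lyapunov analysis. We give a short, self-contained proof by linear algebra. It rests on one subspace inclusion, which shows that if the matching equations are solvable and no input can enlarge the span of the data, then the data are already informative. The resulting law uses no knowledge of the system matrices. Whenever the matching equations are solvable, it solves them exactly after at most $n+m$ steps, where $n$ and $m$ are the numbers of states and inputs.
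\end{abstract}

\section{Introduction}

Model reference adaptive control (MRAC) is a classical way of controlling a system whose parameters are unknown \cite{ioannou}. The desired behavior is specified by a reference model, and the ideal gains are those that solve the matching equations between this model and the closed loop. Data informativity \cite{informativity} addresses a related offline question, namely whether a given batch of measurements suffices for a given design.

Wang, Baldi and van Waarde \cite{source} connected the two subjects for noise-free, discrete-time input-state systems. Their main theorem \cite[Theorem~2]{source} says that a convergent adaptive law exists if and only if the system can generate informative data, and if and only if the matching equations are solvable. The purpose of this paper is to prove that theorem by a much shorter argument. We first review the existing proof and the ideas on which ours builds.

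\subsection{State of the art on convergence in MRAC}

Convergence of adaptive gains is traditionally obtained from persistence of excitation \cite{boyd}. Concurrent learning \cite{chowdhary} and initial excitation \cite{roy} replace this requirement by conditions on finitely many data. In the offline setting, Breschi et al.\ \cite{breschi} expressed matching gains through linear equations in the data matrices. Solvability of these equations was shown in \cite{offline} to characterize informativity for model reference control.

The proof in \cite{source} uses this characterization together with several other tools. Informative data are shown to exist by applying the fundamental lemma \cite{willems} to the reference model. They are generated online by the experiment design theorem of \cite{online}, followed by a comparison between informativity for identification and for model reference control. A gradient law, analyzed with a Lyapunov function, then drives the matching error to zero. Finally, tracking is deduced from results on time-varying systems and input-to-state stability. The continuous-time sequel \cite{robust} allows process noise. Its convergence theorem assumes an image condition on the data and is also proved with a Lyapunov function.

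\subsection{State of the art on online experiment design}

Van Waarde \cite{online} showed that, for a controllable system, the input can be chosen so that the input-state data matrix gains rank at each of the first $n+m$ steps. The reason is that a failure to gain rank makes the span of the observed states invariant. This idea goes back to Hautus' proof of Heymann's lemma \cite{hautus}. Gramlich and Ebenbauer \cite{gramlich} treat stabilizable systems by exploring first and then committing to a fixed gain. In \cite[Theorem~4.1]{gramlich} they characterize the instant at which no input adds information; see also \cite[Lemmas~13 and~16]{shakouri}.

These works are the closest to our proof. We take from them the invariant subspace idea, the hypothesis of Lemma~\ref{Lkey}, and the strategy of exploring before committing. The difference is that we apply the invariance argument to the \emph{reference model}. Invariance and informativity then follow from the same inclusion, and no result on identification is needed in between.

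\subsection{Contributions}

All results concern noise-free, discrete-time linear systems with measured state, and a controllable reference model.
\begin{itemize}
\item We prove the equivalence of \cite[Theorem~2]{source} (Theorem~\ref{Texist}). The proof uses two short lemmas, both proved here, and invokes none of the results cited above.
\item The law that we construct does not use the system matrices. If the matching equations are solvable, its gains solve them exactly after at most $n+m$ steps (Theorem~\ref{Tmatch}), whereas the guarantee in \cite{source} is asymptotic. As in \cite{source}, the excitation is chosen online and stops once the data are informative. It can also be fixed in advance, and the bound is then $(m+1)(n+1)$. For a stable reference model and a bounded reference input, tracking and boundedness follow at once (Corollary~\ref{Ctrack}).
\item Our law differs from the gradient law of \cite{source}, which the existence theorem does not need. For comparison, we recover the convergence of that law when the matching equations are solvable and its stored data are bounded (Proposition~\ref{Pgrad}). The original proof uses the same bound.
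\end{itemize}

\subsection{Outline}

Section~\ref{Sprelim} fixes the notation and Section~\ref{Sproblem} states the problem. The two lemmas are in Section~\ref{Sinfo}. Section~\ref{Smain} proves the theorem and discusses its relation to \cite{source}. Section~\ref{Sexample} works out an example, and Section~\ref{Sconcl} concludes.

\section{Preliminaries}\label{Sprelim}

\subsection{Notation}

We write $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{Z}_+=\{0,1,\dots\}$. For column vectors $y$ and $u$, the stacked column vector is $(y,u)$. The image, Moore--Penrose pseudoinverse and Frobenius norm of a matrix $A$ are $\im A$, $A^\dagger$ and $\|A\|_F$. A matrix without columns has image $\{0\}$. A square matrix is \emph{Schur} if its spectral radius is less than one.

\subsection{Trajectories and data matrices}

The unknown system is
\begin{equation}\label{sys}
x(t+1)=\As x(t)+\Bs u(t),\qquad t\in\mathbb{Z}_+,
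\end{equation}
with state $x(t)\in\R^n$ and input $u(t)\in\R^m$. Along a trajectory, the data available at time $t$ are
\begin{align*}
U_-(t)&:=\begin{bmatrix}u(0)&\cdots&u(t-1)\end{bmatrix},\\
X(t)&:=\begin{bmatrix}x(0)&\cdots&x(t)\end{bmatrix}.
\end{align*}
Let $\mathfrak{B}_t$ be the set of all pairs $(U_-(t),X(t))$ that \eqref{sys} can generate. Deleting the last column of $X(t)$ gives $X_-(t)$, and deleting the first gives $X_+(t)$. With
\[
D(t):=\begin{bmatrix}X_-(t)\\U_-(t)\end{bmatrix},\qquad
\Phi(t):=\begin{bmatrix}X_-(t)\\X_+(t)\end{bmatrix},
\]
equation \eqref{sys} yields
\begin{equation}\label{PD}
\Phi(t)=PD(t),\qquad P:=\begin{bmatrix}I&0\\\As&\Bs\end{bmatrix}.
\end{equation}

\section{Problem Formulation}\label{Sproblem}

The reference model is
\begin{equation}\label{model}
\xm(t+1)=\Am\xm(t)+\Bm r(t),
\end{equation}
with $\xm(t)\in\R^n$ and $r(t)\in\R^p$. Our standing assumption is that $(\Am,\Bm)$ is controllable. In \cite{source} it is also assumed that $p\le m$, that $(\As,\Bs)$ is controllable and that $\Am$ is Schur. We need only the last of these, and only in Corollary~\ref{Ctrack}.

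The \emph{matching equations} in the unknowns $K\in\R^{m\times n}$ and $L\in\R^{m\times p}$ are
\begin{equation}\label{mc}
\As+\Bs K=\Am,\qquad \Bs L=\Bm.
\end{equation}
Equivalently,
\begin{equation}\label{PM}
P\begin{bmatrix}I&0\\K&L\end{bmatrix}=M,\qquad
M:=\begin{bmatrix}I&0\\\Am&\Bm\end{bmatrix}.
\end{equation}
The controller has adjustable gains and an excitation term $v$:
\begin{equation}\label{ctrl}
u(t)=\hat K(t)x(t)+\hat L(t)r(t)+v(t).
\end{equation}
The following is the problem posed in \cite{source}.

\begin{problem}\label{Prob}
Decide when there exist a finitely supported signal $v$, sizes $i_t,j_t\in\mathbb{N}$ and maps $\alpha_t,\beta_t$ with the following property. If $\Theta(t)\in\R^{i_t\times j_t}$ and the gains evolve by
\begin{align}
\Theta(t+1)&=\alpha_t(U_-(t),X(t),\Theta(t)),&&t\ge0,\label{alpha}\\
\begin{bmatrix}\hat K(t)&\hat L(t)\end{bmatrix}
&=\beta_t(U_-(t),X(t),\Theta(t)),&&t\ge1,\label{beta}
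\end{align}
then the closed loop \eqref{sys}, \eqref{ctrl} satisfies
\begin{equation}\label{conv}
\lim_{t\to\infty}\big(\As+\Bs\hat K(t)\big)=\Am,\quad
\lim_{t\to\infty}\Bs\hat L(t)=\Bm
\end{equation}
for every bounded $r$ and all $x(0)$, $\hat K(0)$, $\hat L(0)$ and $\Theta(0)$. Construct these objects when they exist.
\end{problem}

The construction must not use $(\As,\Bs)$, since otherwise constant gains would do. The signal $v$ can be understood in two ways. It may be computed online, as in the recipe of \cite{source}, or it may be fixed before $r$ and the initial conditions are given. We treat both.

\section{Data Informativity for Model Reference Control}\label{Sinfo}

This section answers two questions: how to compute matching gains from data, and when the data allow this.

\subsection{A condition on data for model reference control}

A pair $(A,B)$ is \emph{compatible} with the data if $X_+(t)=AX_-(t)+BU_-(t)$. The true system is always compatible.

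\begin{definition}[\cite{offline}]\label{Dinfo}
The data $(U_-(t),X(t))\in\mathfrak{B}_t$ are \emph{informative for model reference control} if a single pair $(K,L)$ satisfies $A+BK=\Am$ and $BL=\Bm$ for every compatible $(A,B)$.
\end{definition}

We work with the condition
\begin{equation}\label{image}
\im M\subseteq\im\Phi(t).
\end{equation}
The gain formula in the next lemma comes from \cite{breschi,offline}.

\begin{lemma}\label{Lgain}
If \eqref{image} holds, then the data are informative for model reference control, with gains
$\begin{bmatrix}K&L\end{bmatrix}=U_-(t)\Phi(t)^\dagger M$.
\end{lemma}

\begin{proof}
By \eqref{image}, $V:=\Phi(t)^\dagger M$ solves $\Phi(t)V=M$. Hence every compatible $(A,B)$ satisfies
\begin{align*}
\begin{bmatrix}\Am&\Bm\end{bmatrix}=X_+(t)V
&=AX_-(t)V+BU_-(t)V\\
&=\begin{bmatrix}A+BK&BL\end{bmatrix}.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Necessity]\label{Rconverse}
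Condition \eqref{image} is also necessary for informativity \cite{offline}. The proof of Theorem~\ref{Texist} does not use this, but the argument is short. Let $(K,L)$ be as in Definition~\ref{Dinfo}, let $(\xi,\eta)^\top D(t)=0$, and take a nonzero $c\in\R^n$. Then $(\As+c\xi^\top,\Bs+c\eta^\top)$ is compatible. Subtracting \eqref{mc} from its matching equations gives $\xi^\top+\eta^\top K=0$ and $\eta^\top L=0$. Thus $\im\left[\begin{smallmatrix}I&0\\K&L\end{smallmatrix}\right]\subseteq\im D(t)$, and applying $P$ gives \eqref{image}.
\end{remark}

\subsection{Data whose span cannot be enlarged}

The next lemma is the core of the paper.

\begin{lemma}\label{Lkey}
Suppose that \eqref{mc} has a solution. If, at some time $t$,
\begin{equation}\label{stall}
(x(t),u)\in\im D(t)\quad\text{for all }u\in\R^m,
\end{equation}
then \eqref{image} holds at that time.
\end{lemma}

\begin{proof}
Let $(K,L)$ solve \eqref{mc} and put $S:=\spn\{x(0),\dots,x(t)\}$. Taking differences in \eqref{stall} shows that $\im D(t)$ contains $\{0\}\times\R^m$. It also contains $(x(t),0)$ and the columns $(x(k),u(k))$ for $k<t$. Therefore $S\times\R^m\subseteq\im D(t)$. By \eqref{PM} and \eqref{PD}, for all $y\in S$ and $\rho\in\R^p$,
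\begin{equation}\label{key}
M(y,\rho)=P(y,Ky+L\rho)\in\im\Phi(t)\subseteq S\times S.
\end{equation}
The lower block of \eqref{key} says that $\Am S+\im\Bm\subseteq S$. Hence $S$ contains $\im\Am^k\Bm$ for all $k\ge0$, and $S=\R^n$ by controllability. So \eqref{key} holds for all $y\in\R^n$ and $\rho\in\R^p$, which is \eqref{image}.
\end{proof}

\section{MRAC with Exact Matching in Finite Time}\label{Smain}

We state the existence theorem first (Section~\ref{Sexist}). We then define the law (Section~\ref{Sdesign}) and show that it works (Sections~\ref{Sconv} and~\ref{Sstab}). Section~\ref{Sdisc} compares it with the law of \cite{source}.

\subsection{Necessary and sufficient conditions for existence}\label{Sexist}

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{Texist}
Let $(\Am,\Bm)$ be controllable. Then these three statements are equivalent:
\begin{itemize}
\item[(i)] Some law \eqref{alpha}--\eqref{beta} and finitely supported $v$ achieve \eqref{conv} for all initial conditions and every bounded $r$.
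\item[(ii)] For some $t\in\mathbb{N}$, the set $\mathfrak{B}_t$ contains data that are informative for model reference control.
\item[(iii)] The matching equations \eqref{mc} have a solution.
\end{itemize}
This is true whether $v$ is computed online or fixed in advance. When the statements hold, \emph{(i)} is achieved by a construction that does not use $(\As,\Bs)$.
\end{theorem}

\begin{proof}
\underline{(i)$\Rightarrow$(iii):} The pairs $(\Bs K,\Bs L)$ form a subspace of a finite-dimensional space, and hence a closed set. By \eqref{conv}, this set contains $(\Am-\As,\Bm)$.

\underline{(ii)$\Rightarrow$(iii):} Apply Definition~\ref{Dinfo} to the true system.

\underline{(iii)$\Rightarrow$(i) and (ii):} This is Theorem~\ref{Tmatch} below.
\end{proof}

\subsection{Design of the gains and the excitation}\label{Sdesign}

Along the closed-loop trajectory, let $T^*$ be the first time at which \eqref{image} holds, with $T^*=\infty$ if there is none. Since $M\ne0$, we have $T^*\ge1$. For $t\ge1$, set
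\begin{equation}\label{gain}
\begin{bmatrix}\hat K(t)&\hat L(t)\end{bmatrix}=
\begin{cases}
0&\text{if }t<T^*,\\
U_-(T^*)\Phi(T^*)^\dagger M&\text{if }t\ge T^*.
\end{cases}
\end{equation}
The data at time $t$ contain all earlier data. They therefore determine whether $T^*\le t$ and, if so, the value of $T^*$. Thus \eqref{gain} defines $\beta_t$. No internal parameter is needed, so we take $i_t=j_t=1$ and $\alpha_t=0$.

For the excitation, fix a basis $w_1,\dots,w_m$ of $\R^m$, let $w_0=0$, and use either of the following rules.
\begin{itemize}
\item[(a)] \emph{Online.} For $t<T^*$, let $v(t)$ be the first of $w_0,\dots,w_m$ for which the input \eqref{ctrl} satisfies
\begin{equation}\label{new}
(x(t),u(t))\notin\im D(t).
\end{equation}
If there is none, or if $t\ge T^*$, let $v(t)=0$.
\item[(b)] \emph{Fixed in advance.} Let $v(k(n+1))=w_k$ for $k=1,\dots,m$, and let $v(t)=0$ at all other times.
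\end{itemize}
Both signals have finite support for every system, because \eqref{new} raises the rank of $D(t)$ and so holds at most $n+m$ times. Either rule suffices for its reading of Problem~\ref{Prob}, and rule (a) corresponds to the recipe of \cite{source}. Pulse trains as in (b) are known persistently exciting inputs \cite{alsalti}. The use of the Cayley--Hamilton theorem in their analysis below is familiar from proofs of the fundamental lemma \cite{multiple}.

\subsection{Convergence to a matching solution}\label{Sconv}

\begin{theorem}\label{Tmatch}
Let $(\Am,\Bm)$ be controllable and suppose that \eqref{mc} has a solution. Use the gains \eqref{gain}, with any initial conditions and any $r$. Then $T^*\le n+m$ under rule \emph{(a)}, and $T^*\le(m+1)(n+1)$ under rule \emph{(b)}. In both cases the data at time $T^*$ are informative for model reference control, and for $t\ge T^*$ the gains are constant and solve \eqref{mc}.
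\end{theorem}

\begin{proof}
By Lemma~\ref{Lgain}, only the bounds on $T^*$ need proof.

\underline{Rule (a):} Suppose that $T^*>n+m$, and let $t<n+m$. By Lemma~\ref{Lkey}, the set of all $u$ with $(x(t),u)\in\im D(t)$ is not the whole of $\R^m$. This set is empty or an affine subspace, so it misses one of the $m+1$ affinely independent inputs tried by the rule. Hence \eqref{new} holds for all $t<n+m$, and $\im D(n+m)=\R^{n+m}$. Lemma~\ref{Lkey} now gives $T^*\le n+m$, a contradiction.

\underline{Rule (b):} Let $N:=(m+1)(n+1)$ and suppose that $T^*>N$, so that $u=v$ at times $1,\dots,N$. Let $t=k(n+1)$ with $1\le k\le m+1$. The $n$ inputs preceding time $t$ vanish. By the Cayley--Hamilton theorem, $(x(t),0)$ is then a linear combination of the columns $(x(t-n),0),\dots,(x(t-1),0)$ of $D(N)$. For $k\le m$, subtracting it from the column $(x(t),w_k)$ gives $(0,w_k)\in\im D(N)$. For $k=m+1$, we get $(x(N),0)\in\im D(N)$. So \eqref{stall} holds at time $N$, and Lemma~\ref{Lkey} gives $T^*\le N$, a contradiction.
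\end{proof}

The proof of Theorem~\ref{Texist} is now complete.

\begin{remark}[Freedom in the design]
The proof for rule (a) does not use the values of the gains before $T^*$. Any adaptation may therefore run during this period, and its input is perturbed only when it would violate \eqref{new}. The vectors $w_k$ may be arbitrarily small. Rule (a) also decides solvability: by Lemma~\ref{Lgain} and Theorem~\ref{Tmatch}, \eqref{mc} has a solution if and only if $T^*\le n+m$.
\end{remark}

\subsection{Stability and boundedness}\label{Sstab}

Because matching is exact, the counterpart of \cite[Theorem~4]{source} involves only a time-invariant system.

\begin{corollary}\label{Ctrack}
In the setting of Theorem~\ref{Tmatch}, let $\Am$ be Schur and let $r$ be bounded. Then $x$, $u$ and $e:=x-\xm$ are bounded, and $e(t)\to0$ exponentially.
\end{corollary}

\begin{proof}
Choose $\tau\ge T^*$ such that $v(t)=0$ for $t\ge\tau$. By \eqref{mc}, $e(t)=\Am^{t-\tau}e(\tau)$ for $t\ge\tau$. The state $\xm$ of \eqref{model} is bounded, hence so is $x=\xm+e$. The gains are eventually constant, so $u$ is bounded as well.
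\end{proof}

\subsection{Discussion on excitation and on the gradient law}\label{Sdisc}

A central message of \cite{source} is that the gains can converge even though the system is not identified. Rule (a) retains this feature. By Remark~\ref{Rconverse}, it stops exciting at the first instant at which the data are informative. With $V:=\Phi(T^*)^\dagger M$, the later samples are
\[
(x(t),u(t))=D(T^*)V\,(x(t),r(t)),\qquad t\ge T^*,
\]
so $\rank D(t)\le T^*$ at all times. If $T^*<n+m$, then $D(t)$ always has a nontrivial left kernel. The perturbation in Remark~\ref{Rconverse} then shows that infinitely many systems remain compatible with the data.

Lemma~\ref{Lkey} also applies to the law of \cite{source}. That law selects inputs satisfying \eqref{new} for $t<\min\{T^*,n+m\}$, and the lemma shows that such inputs exist when \eqref{mc} is solvable. For $t>T^*$, the law stores one further sample, taken at some time $s=s(t)<t$:
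\[
\Psi(t):=\begin{bmatrix}X_-(T^*)&x(s)\\X_+(T^*)&x(s+1)\end{bmatrix},\quad
\Omega(t):=\begin{bmatrix}U_-(T^*)&u(s)\end{bmatrix}.
\]
With $E(t):=\Psi(t)\Theta(t)-M$ and $0<\gamma<2$, it sets
\begin{equation}\label{grad}
\begin{aligned}
\Theta(t+1)&=\Theta(t)-\gamma\,\Psi(t)^\top E(t)/\|\Psi(t)\|_F^2,\\
\begin{bmatrix}\hat K(t)&\hat L(t)\end{bmatrix}&=\Omega(t)\Theta(t).
\end{aligned}
\end{equation}
So it solves iteratively the kind of linear equation that \eqref{gain} solves in one step.

\begin{proposition}\label{Pgrad}
Suppose that \eqref{mc} has a solution and that \eqref{new} holds for all $t<\min\{T^*,n+m\}$. Then $T^*\le n+m$. If, in addition, \eqref{grad} is used for $t>T^*$ and $\Psi$ is bounded, then \eqref{conv} holds, whatever the value of $\Theta(T^*+1)$.
\end{proposition}

\begin{proof}
If $T^*>n+m$, then $\im D(n+m)=\R^{n+m}$, which contradicts Lemma~\ref{Lkey}. The rest is the standard estimate for normalized gradient laws, used also in \cite{source}. Let $\Theta^*$ be $V$ with a zero row appended, and let $\tilde\Theta:=\Theta-\Theta^*$. Then $\Psi(t)\Theta^*=M$, so $\Psi(t)\ne0$ and $E=\Psi\tilde\Theta$. Expanding the square and using $\|\Psi^\top E\|_F\le\|\Psi\|_F\|E\|_F$ gives
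\[
\|\tilde\Theta(t+1)\|_F^2\le\|\tilde\Theta(t)\|_F^2
-\gamma(2-\gamma)\frac{\|E(t)\|_F^2}{\|\Psi(t)\|_F^2}.
\]
The fractions are thus summable, and $E(t)\to0$ because $\Psi$ is bounded. By \eqref{sys}, $\Bs\Omega=\begin{bmatrix}-\As&I\end{bmatrix}\Psi$. Therefore
\[
\begin{bmatrix}\As+\Bs\hat K-\Am&\Bs\hat L-\Bm\end{bmatrix}
=\begin{bmatrix}-\As&I\end{bmatrix}E\to0.\qedhere
\]
\end{proof}

The proof of \cite[Theorem~3]{source} also uses boundedness of $\Psi$, which it attributes to a threshold on the stored states. The bound is automatic if the threshold is applied to both $x(s)$ and $x(s+1)$. The rule displayed in \cite[Eq.~(22)]{source} tests only $x(s+1)$. For that rule, Proposition~\ref{Pgrad} covers the trajectories along which $\Psi$ is bounded, and we make no claim about any others. Theorems~\ref{Texist} and~\ref{Tmatch} and Corollary~\ref{Ctrack} need no such hypothesis.

\section{Numerical Example}\label{Sexample}

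The following example can be checked by hand. Let $n=p=1$, $m=2$ and
\[
\As=2,\quad \Bs=\begin{bmatrix}1&b\end{bmatrix},\quad \Am=\tfrac12,\quad \Bm=1,
\]
where $b\in\R$ is arbitrary. The matching equations have infinitely many solutions. We apply rule (a) with the standard basis, $x(0)=1$ and zero initial gains.

At $t=0$ the zero input satisfies \eqref{new}, and $x(1)=2$. At $t=1$ it does not, so $u(1)=w_1$ and $x(2)=5$. The matrix $\Phi(2)$ is invertible, while $\rank\Phi(1)<\rank M$. Hence $T^*=2<n+m$, and for $t\ge2$,
\[
\begin{bmatrix}\hat K&\hat L\end{bmatrix}
=\begin{bmatrix}0&1\\0&0\end{bmatrix}
\begin{bmatrix}1&2\\2&5\end{bmatrix}^{-1}
\begin{bmatrix}1&0\\\frac12&1\end{bmatrix}
=\begin{bmatrix}-\frac32&1\\0&0\end{bmatrix}.
\]
These gains solve \eqref{mc} exactly. The second input is never used, so the data never reveal $b$.

\section{Conclusions}\label{Sconcl}

We have given an elementary proof of the existence theorem of \cite{source}. When the reference model is controllable and the matching equations are solvable, the span of data that are not yet informative can always be enlarged. A dimension count then yields informative data within $n+m$ steps, and one linear equation yields matching gains. The argument relies on exact state measurements and exact rank tests. It says nothing about robustness to noise, a question studied in continuous time in \cite{robust}.

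\end{document}
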